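# A sharp hopping threshold for the singular continuous phase in long-range chains with stationary correlated disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated disorder combined with power-law hopping is a standard candidate for producing states that are neither localized nor ergodic. We ask when such a phase can fill a set of energies of positive measure in an infinite chain with stationary disorder and translation-invariant hopping decaying as $R^{-a}$, $a>1$. The phase is defined spectrally: the local density of states vanishes, yet the Green function is not square summable. The local spectrum is then singular continuous even after a typical impurity is inserted.

For $a>3/2$ we prove that no stationary ergodic disorder produces this phase. At almost every energy that does not carry absolutely continuous spectrum, the Green function is square summable and obeys the power-law bound suggested by resonance counting. This extends Kotani's dichotomy to chains without transfer matrices.

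For $1<a<3/2$ and complex Gaussian hopping we prove the opposite. For a Baire-generic stationary disorder, independent of the hopping, the phase occupies almost every energy. The threshold is thus $a=3/2$, rather than the value $a=1$ familiar from uncorrelated disorder.

---

***Introduction –*** Non-ergodic extended states spread over many sites but over a vanishing fraction of the system. They form a whole phase in the Rosenzweig–Porter ensemble [1], where every site is coupled to every other. Correlations offer a route to such states when the coupling decays with distance [2,3].

Roy, Basu and Khaymovich [4] proposed to treat general translation-invariant correlations of the on-site energies by extending the resonance counting of Anderson and Levitov [5,6]. They tested the method on a ring with random translation-invariant hopping $J_R\sim R^{-a}$, and found fractal phases even for $a>1$. Their disorder is rescaled with the size of the ring. This leaves a basic question open: *for which $a$ can correlations alone sustain such a phase in an infinite chain with a fixed disorder law?*

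For finite-range hopping the answer is negative, by Kotani theory [7]. Almost every energy either carries absolutely continuous spectrum or has an exponentially decaying Green function. The critical states of the Aubry–André and Fibonacci chains are therefore confined to energy sets of measure zero.

Kotani theory rests on transfer matrices, which power-law hopping does not have. Substitutes have been developed for quasiperiodic operators with rapidly decaying hopping [8]. For independent disorder, localization is known for $a>1$ at strong disorder [9]. At every disorder strength it was proved for $a>8$ in [10], and recently for $J_R=|R|^{-a}$, $a>3/2$, with a uniform site distribution, by Jiang and Shi [11].

In this Letter we answer the question for all $a>1$ except $a=3/2$:

| | $1<a<3/2$ | $a>3/2$ |
|---|---|---|
| arbitrary stationary ergodic disorder | a non-ergodic phase can occur | metal or insulator at a.e. energy |
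| generic stationary disorder, Gaussian hopping | non-ergodic at a.e. energy | insulator at a.e. energy |

The exponent $3/2$ is already known to govern superdiffusion [12] and the band edge of deterministic power-law hopping [13]. Here it governs the whole spectrum.

***Resonance counting in long-range models –*** We first explain the threshold heuristically. Nothing in this section is used in the proofs.

Two segments of length $R$ at distance $R$ are coupled by $R^2$ amplitudes of size $R^{-a}$. If their eigenstates are unrelated, a typical matrix element between them is $R^{-a}$. Dividing by the level spacing $1/R$ gives the usual count $R^{1-a}$.

Correlations can make the two segments identical and smooth. Translation-invariant hopping then nearly conserves momentum, and the same total weight falls on only $R$ pairs of states of equal energy. Each matrix element becomes $R^{1/2-a}$, and the count becomes $R^{3/2-a}$.

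The two counts are the Hilbert–Schmidt norm and the trace norm of the coupling. We shall show that stationary disorder never does better than the trace norm allows, and that generic stationary disorder exploits its divergence.

***Arbitrary correlated disorder –*** On $\ell^2(\mathbb Z)$ let
$$
H=T+V,\qquad T_{xy}=J_{x-y},\qquad J_{-R}=\overline{J_R},\qquad G(z)=(H-z)^{-1},
$$
where $(V_x)$ is a real stationary ergodic sequence. No moment, mixing or regularity assumption is made. Write $\langle x\rangle=1+|x|$ and
$$
\rho(E)=\frac1\pi\limsup_{\eta\downarrow0}\operatorname{Im}G_{00}(E+i\eta),\qquad
S(E)=\sup_{\eta>0}\sum_y|G_{y0}(E+i\eta)|^2 .
$$
The same quantities at site $x$ are denoted by $\rho_x$ and $S_x$. We call an energy

- *metallic* if $\rho>0$ with positive probability,
- *insulating* if $S<\infty$ almost surely,
- *non-ergodic* otherwise.

This is the classification of Simon and Wolff [14]. Insert an impurity $\lambda|0\rangle\langle0|$ with $\lambda\ne0$. The absolutely continuous, point and singular continuous parts of the spectral measure at site $0$ then live on $\{\rho>0\}$, $\{S<\infty\}$ and $\{\rho=0,\ S=\infty\}$, respectively. The integral of this measure over $\lambda$ is Lebesgue measure. Non-ergodic energies of positive measure thus mean singular continuous spectrum that needs no fine tuning. Its relation to non-ergodic extended states is discussed in [15].

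**Theorem 1.** *Let $a>3/2$ and $|J_R|\le J|R|^{-a}$ for $R\neq0$. Let $V$ be any stationary ergodic sequence.*

*(i) Almost every non-metallic energy is insulating. At almost every such energy, almost surely,*
$$
\sum_y\langle y\rangle^{2\gamma}|G_{y0}(E+i0)|^2<\infty\qquad\text{for all }\gamma<a-1 .
$$

*(ii) The metallic energies have measure at most $C_aJ$. They have measure zero if $\mathbb P(\min_{|x|\le n}|V_x|\ge n)>0$ for every $n$.*

The exponent in (i) is that of the count $R^{1-a}$. For Gaussian disorder, the case considered in [4], we obtain the following.

**Corollary.** *Let the hopping be as in Theorem 1. Let $V$ be a centered stationary Gaussian sequence whose spectral measure is nonzero and has no atoms. Then almost every energy is insulating, however weak the disorder.*

*If in addition the spectral measure dominates $c\,dk$ near $k=0$ for some $c>0$, then $H$ almost surely has pure point spectrum. Its eigenfunctions satisfy $\langle x\rangle^\gamma\psi\in\ell^2$ for all $\gamma<a-1$.*

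***Exemplary model –*** To show that $3/2$ is sharp we use random translation-invariant hopping, as in [4]:
$$
J_R=j_R\,R^{-a}\quad(R\ge1),\qquad j_R\ \text{independent standard complex Gaussians}. \tag{1}
$$
The disorder is independent of the hopping. Fix any $W>0$. Let $\mathfrak M_W$ be the set of all stationary laws on $\mathbb R^{\mathbb Z}$ with $\mathbb EV_0^2\le W^2$. It is compact and metrizable in the weak topology. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathfrak M_W$.

**Theorem 2.** *For the hopping (1), a generic law in $\mathfrak M_W$ is ergodic and has the following property. For almost every realization of $J$ and $V$, and almost every $E\in\mathbb R$:*

*(i) $\rho(E)=0$ and $S(E)=\infty$, if $1<a<3/2$;*

*(ii) $S(E)<\infty$, if $a>3/2$.*

***Renormalization without independence –*** We now prove Theorem 1(i). We use one analytic input [16, Lemma 3.1]. Let $H$ be self-adjoint, or more generally maximally dissipative. For Hilbert–Schmidt operators $A,A'$, the sandwiched resolvent $AGA'^*$ has boundary values in Hilbert–Schmidt norm at almost every real $E$. Their norm $g(A,A')$ satisfies
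$$
\big|\{E:\ g(A,A')>t\}\big|\le C\,\|A\|_2\|A'\|_2/t, \tag{2}
$$
with an absolute constant $C$.

Jiang and Shi [11] also combine (2) with a factorization of the hopping across cuts. A multiscale analysis that replaces independence by averaging over energy was developed for nearest-neighbour chains by Krüger [17].

Fix a bounded Borel set $I$ of non-metallic energies with $|I|>0$. Let $\Pr$ be the law of $(V,E)$, with $E$ uniform in $I$. It is shift invariant.

By Fubini's theorem, $H$ almost surely has no absolutely continuous spectrum in $I$. Hence $\operatorname{tr}(A\operatorname{Im}G\,A^*)\to0$ at almost every $E\in I$. The boundary values from above and below therefore agree, and $g(A,A')=g(A',A)$.

Put $b=\frac12(a-\frac32)$ and $s=\frac12+b$, so that $\frac12<s<a-1$. For a cut at $c\in\mathbb Z$ define
$$
P_c=1_{x>c},\quad \bar P_c=1-P_c,\quad w_c=\langle x-c\rangle^{-s},\quad D_c=w_c^{-1}\bar P_cTP_c,\quad B_c=\begin{pmatrix}w_c\\ D_c\end{pmatrix}.
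$$
Then
$$
\Gamma_c:=[H,P_c]=w_cD_c-D_c^*w_c=B_c^*\Omega B_c,\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
Since $\sum_x\langle x\rangle^{2s}(|x|+y)^{-2a}\le Cy^{-1-2b}$ for $y\ge1$, the operator $B_c$ is Hilbert–Schmidt and
$$
\|B_c1_{|x-c|\ge d}\|_2\le Cd^{-b}. \tag{3}
$$

The resolvent identity gives
$$
P_cG=GP_c+G\Gamma_cG,\qquad\text{that is,}\qquad G=P_cG+G\bar P_c-G\Gamma_cG. \tag{4}
$$
Define the transmission between two cuts by $f(u,v)=g(B_u,B_v)$. For $u<c<v$, Eq. (4) yields the series law
$$
f(u,v)\le f(u,c)f(c,v)+r(u,c,v), \tag{5}
$$
where $r=g(B_uP_c,B_v)+g(B_u,B_v\bar P_c)$. By (2) and (3),
$$
\Pr(f>t)\le C/t,\qquad \Pr\big(r>t\min(c-u,v-c)^{-b}\big)\le C/t . \tag{6}
$$
We call a variable $f$ or $r$ *$t$-typical* if the corresponding event in (6) does not occur.

The absence of absolutely continuous spectrum already provides an initial scale.

**Lemma 1.** *$f(0,n)\to0$ in probability as $n\to\infty$.*

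*Proof.* Fix a typical $V$ and $\varepsilon>0$. The finite measure $\operatorname{tr}(B_01_{(\cdot)}(H)B_0^*)$ is carried by $I^c\cup Z$, for some null set $Z$. Choose a compact $K\subset I^c\cup Z$ with $\|B_01_{K^c}(H)\|_2\le\varepsilon^2$. By (2), for every $n$, we have $g(B_01_{K^c}(H),B_n)\le\varepsilon$ outside a set of energies of measure $C\varepsilon$.

For $E\in I\setminus Z$ the operator $B_01_K(H)(H-E)^{-1}$ is Hilbert–Schmidt. Also $B_n\to0$ strongly. Hence $g(B_01_K(H),B_n)\to0$. Adding the two parts and integrating over $V$ proves the lemma. ∎

The next step turns this decay, which has no rate, into a power law. Without independence the probability of a bad interval cannot be reduced. It is enough that it barely grows from one scale to the next.

**Lemma 2.** *Almost surely, for every integer $p\ge0$ and all large $R\in2^{\mathbb N}$,*
$$
f(pR,(p+1)R)\le R^{-b/4}.
$$

*Proof.* Put $\varepsilon=\min(b,1)/100$. Take a large integer $L_0$, and let $L_{k+1}=\lceil L_k^{3/2}\rceil$ and $\ell_k=QL_k$. Call a site $x$ *$k$-good* if $f(x,x+\ell_k)\le L_k^{-b/2}$. By Lemma 1 we can choose the integer $Q$ so that $0$ is $0$-good with probability at least $1-L_0^{-1}$.

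We claim that, with $C$ independent of $Q$ and $k$,
$$
\Pr(0\text{ is $k$-good but not $(k+1)$-good})\le CL_k^{-\varepsilon}. \tag{7}
$$
Write $L=L_k$, $M=\lfloor L^\varepsilon\rfloor$ and $d=\lfloor \ell_{k+1}/(M+1)\rfloor\ge2\ell_k$. For $j=0,\dots,M$, consider the event that $jd$ is $k$-good while none of $(j+1)d,\dots,(j+M)d$ is. These events are disjoint and equally likely, so each has probability at most $1/(M+1)$.

Apart from that probability, if $0$ is $k$-good then so is some $c\in\{d,\dots,Md\}$. Apply (5) to the three triples
$$
(0,\ell_k,c),\qquad (c,c+\ell_k,\ell_{k+1}),\qquad (0,c,\ell_{k+1}).
$$
Over all choices of $c$ they involve $O(M)$ variables. All of these are $L^{2\varepsilon}$-typical, except with probability $CL^{-\varepsilon}$.

In that case the first two triples give $f(0,c),\,f(c,\ell_{k+1})\le2L^{2\varepsilon-b/2}$. The third gives $f(0,\ell_{k+1})\le5L^{4\varepsilon-b}\le L_{k+1}^{-b/2}$. This proves (7).

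Summing (7), the site $0$ is good at all scales with probability at least $1-CL_0^{-\varepsilon}$. Almost surely on this event, by Birkhoff's theorem, such sites have a positive asymptotic density on the right half-line.

Let $u=pR$ and $v=u+R$. Let $k$ be maximal with $\ell_k\le R/4$, so that $L_k\ge cR^{2/3}$. For $x\in[u+R/4,u+R/2]$, two applications of (5) give
$$
f(u,v)\le f(u,x)\big[f(x,x+\ell_k)f(x+\ell_k,v)+r(x,x+\ell_k,v)\big]+r(u,x,v).
$$
By (6), Markov's inequality and Borel–Cantelli, for large dyadic $R$ these variables are $R^\varepsilon$-typical for all but a fraction $R^{-\varepsilon/2}$ of the sites $x$. One of the remaining sites is good at all scales. For it the right side is at most $CR^{2\varepsilon-b/3}\le R^{-b/4}$.

The conclusion does not involve $L_0$. Letting $L_0\to\infty$ shows that it has probability one. ∎

***Localized phase –*** The exponent in Lemma 2 is small. We improve it by placing many barriers in series, until only direct hops matter.

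**Lemma 3.** *Let $\chi$ be multiplication by a real function that decays faster than any power. Let $\Psi=G(E+i0)\chi$, understood as a matrix. Almost surely, $\|\langle x\rangle^\gamma\Psi\|_2<\infty$ for all $\gamma<a-1$.*

*Proof.* By (2) the claim holds for $\gamma=-s$. Assume it for some $\gamma\ge-s$. We prove it for every exponent below $\gamma'=\min(a-1,\gamma+b)$. Iteration then gives the lemma.

Let $R$ be dyadic and $c_j=(j+1)R$ for $1\le j\le n$, where $n$ is a large constant. For $c=c_j$ put $M_c=\Gamma_c\bar P_R\langle x\rangle^{-\gamma}$. Then
$$
\|M_c\|_2^2\le C\sum_x\langle x\rangle^{-2\gamma}(R+|x|)^{1-2a}\le CR^{-1-2\gamma'}\log R .
$$
By (4),
$$
P_c\Psi=GB_c^*\Omega\,(B_cP_R\Psi)+GM_c\,(\langle x\rangle^\gamma\Psi)+GP_c\chi . \tag{8}
$$
After multiplication on the left by a Hilbert–Schmidt operator $A$, this identity holds for the boundary values. Indeed, for $\gamma=-s$ every factor converges in Hilbert–Schmidt norm. The bounded weight $\langle x\rangle^{-s-\gamma}$ can be moved between the factors afterwards.

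Put $u_j=\|B_{c_j}P_R\Psi\|_2$ and fix a small $\varepsilon>0$. For each $R$ we use only a bounded number of operators $A$. By (2), (8) and Borel–Cantelli, for all large $R$ we have $u_1\le R^\varepsilon$ and
$$
\|AP_{c_j}\Psi\|_2\le g(A,B_{c_j})\,u_j+\|A\|_2\,R^{-1/2-\gamma'+\varepsilon}. \tag{9}
$$

First take $A=B_{c_{j+1}}$. Since $D_{c_{j+1}}1_{(R,c_j]}=0$, the induction hypothesis gives
$$
\|B_{c_{j+1}}1_{(R,c_j]}\Psi\|_2\le CR^{-s-\gamma}\le CR^{-1/2-\gamma'}.
$$
Together with (9) and Lemma 2, this yields
$$
u_{j+1}\le R^{-b/4}u_j+CR^{-1/2-\gamma'+\varepsilon}.
$$
For $n$ large enough, depending only on $a$, we get $u_n\le CR^{-1/2-\gamma'+\varepsilon}$.

Now take $A=1_{(c_n,2c_n]}$ in (9). Eventually $g(A,B_{c_n})\le R^{1/2+\varepsilon}$, so
$$
\|1_{(c_n,2c_n]}\Psi\|_2\le CR^{-\gamma'+2\varepsilon}.
$$
As $R$ runs over the powers of two, these intervals cover a right half-line. The reflected model gives the left half-line. ∎

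*Proof of Theorem 1(i).* Take $\chi=|0\rangle\langle0|$. The vector $\psi=G(E+i0)\delta_0$ has the stated decay. Every row of $T$ is square summable with weight $\langle x\rangle^s$, so the resolvent equation passes to the limit: $(H-E)\psi=\delta_0$. Hence $\psi$ lies in the domain of $H$, and
$$
\|G(E+i\eta)\delta_0\|=\|G(E+i\eta)(H-E)\psi\|\le\|\psi\| .
$$
Thus $S(E)<\infty$. ∎

Part (ii) and the Corollary are proved in Appendix A.

***Non-ergodic phase –*** We turn to Theorem 2. The category argument follows the pattern of [18]. Its new input is Proposition 2 below.

We may let $J_0$ be an independent real standard Gaussian, since this only shifts the energy. Then $T$ is multiplication in momentum space by the stationary Gaussian function
$$
t(k)=\sum_RJ_Re^{-iRk}.
$$

Let $1<a<3/2$ and $h=a-\frac12\in(\frac12,1)$. Then $\mathbb E(t(k)-t(k'))^2\asymp|k-k'|^{2h}$, so $t$ is almost surely Hölder continuous of every order below $h$. Since $\iint|k-k'|^{-h}\,dk\,dk'<\infty$, Berman's criterion [19] shows that the distribution of the values of $t$ almost surely has a density $\rho_T$.

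Put $\mathcal A=\{\rho_T>0\}$. This random set has positive measure, and $\mathbb E|\mathcal A|<\infty$.

For a disorder law $\nu$, a compact interval $I$ and $E_0\in\mathbb R$, define
$$
\mathcal F_I(\nu)=\mathbb E\int_I\min(\rho(E),1)\,dE,\qquad
\mathcal G_{E_0}(\nu)=\mathbb E\int_{E_0+\mathcal A}\frac{dE}{1+S(E)} .
$$
The expectations are over both $J$ and $V$. For a periodic sequence $U$, let $\nu_U$ be the law of its uniformly random translate. We say that stationary laws *approximate* $U$ if they converge weakly to $\nu_U$ and their second moments also converge to that of $\nu_U$.

**Proposition 1** (Appendix B). *If $a>1$, every periodic $U$ is approximated by laws along which $\mathcal F_I\to0$.*

**Proposition 2** (Appendices C and D). *If $1<a<3/2$, every periodic $U$ is approximated by laws along which $\mathcal G_{E_0}\to0$.*

Proposition 2 inserts a periodic array of wide smooth wells, which occupy an arbitrarily small fraction of the chain. The wells conduct through long hops, whatever the periodic potential between them.

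*Proof of Theorem 2.* The spectral measure $\mu$ at site $0$ depends weakly continuously on $V$ in the product topology, because finitely supported vectors are a common core. Moreover,
$$
\int_I\min(\rho,1)\,dE=\inf_{\phi\in C(\mathbb R;[0,1])}\Big[\int\phi\,d\mu+\int_I(1-\phi)\,dE\Big],
$$
and $(1+S)^{-1}$ is an infimum over $\eta$ of continuous functions of $V$. Both integrands are therefore upper semicontinuous in $V$. It follows that $\mathcal F_I$ and $\mathcal G_{E_0}$ are upper semicontinuous in $\nu$.

Ergodic laws form a $G_\delta$ set, and periodic laws are dense among the stationary laws on $[-K,K]^{\mathbb Z}$ [20]. By truncating and slightly shrinking the potential, we see that the $\nu_U$ with second moment below $W^2$ are dense in $\mathfrak M_W$. They are ergodic, so ergodicity is generic.

By the two propositions, the open sets $\{\mathcal F_I<1/n\}$ and $\{\mathcal G_{E_0}<1/n\}$ are dense. Baire's theorem shows that generically $\mathcal F_{[-n,n]}=0$ for all $n$. For $a<3/2$, generically also $\mathcal G_{E_0}=0$ for all rational $E_0$.

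The first property gives $\rho=0$ almost everywhere. The second gives $S=\infty$ almost everywhere, because the rational translates of a set of positive measure cover almost all of $\mathbb R$. This proves (i).

For $a>3/2$, the hopping (1) almost surely satisfies the hypothesis of Theorem 1 with any exponent in $(3/2,a)$. Since $\rho=0$ almost everywhere, (ii) follows. ∎

***Conclusions and outlook –*** For $a>3/2$, no stationary ergodic correlations can open a positive-measure window of non-ergodic energies. The only input needed to start the renormalization is the absence of absolutely continuous spectrum. For $1<a<3/2$ and Gaussian hopping, generic stationary disorder makes almost every energy non-ergodic.

The results have the following limits.

- Theorem 1 concerns almost every energy, so it allows critical states on sets of measure zero. It does not exclude a singular component that coexists with the absolutely continuous one at metallic energies.
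- Neither theorem addresses the size-dependent ensembles of [4].
- The laws in Theorem 2 are generic in Baire's sense. We do not claim that they are Gaussian or mixing, and we do not compute fractal dimensions.

It would be interesting to decide the borderline case $a=3/2$, and to learn whether the non-ergodic phase survives for disorder with decaying correlations.

## Appendix A: Metallic energies and Gaussian disorder

*Proof of Theorem 1(ii).* This is a dynamical form of the barrier argument of Simon and Spencer [21]. Let $\mathcal M$ be the set of metallic energies in a bounded interval $I$, and put $\Pi=1_I(H)$.

By ergodicity and Fubini's theorem, almost surely almost every $E\in\mathcal M$ has $\rho_x(E)>0$ for some $x$. So there is a vector $\phi$ with spectral measure $1_{\mathcal M}\,dE$.

The vector $\phi_\tau=e^{-i\tau H}\phi$ tends weakly to zero as $\tau\to\infty$. Rosenblum's lemma [22] gives $\int\|A\phi_\tau\|^2d\tau\le2\pi\|A\Pi\|_2^2$ for every Hilbert–Schmidt $A$. Integrating the current through two cuts $c<c'$, we obtain
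$$
\|1_{(c,c']}\phi\|^2\le\int_0^\infty|\langle\phi_\tau,(\Gamma_c-\Gamma_{c'})\phi_\tau\rangle|\,d\tau
\le4\pi\|D_0\|_2\big(\|w_c\Pi\|_2+\|w_{c'}\Pi\|_2\big).
$$
As $c\to-\infty$ and $c'\to\infty$, the left side tends to $|\mathcal M|$. The right side is at most $C_aJ$, uniformly in $I$.

Under the additional hypothesis, ergodicity lets us take $c$ and $c'$ at the centres of arbitrarily wide and high barriers. Since $\|\Pi\delta_x\|\le\|T\|/\operatorname{dist}(V_x,I)$, the right side then tends to zero. ∎

*Proof of the Corollary.* A Gaussian sequence with a nonzero atomless spectral measure is ergodic, and its finite-dimensional marginals are nondegenerate. Theorem 1 gives the first claim.

For the second we use spectral averaging in the manner of [23]. Choose $\chi>0$ such that $\chi^2$ decays faster than any power and has Fourier transform supported in the given neighbourhood of $0$. Then $\chi^2$ belongs to the Cameron–Martin space, so $V+\lambda\chi^2$ and $V$ have equivalent laws. It suffices to treat $H_\lambda=H+\lambda\chi^2$ for a typical $V$ and almost every $\lambda$.

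Let $Z$ be the null set of energies outside which Lemma 3 holds for this $\chi$ and $G_{xy}=\overline{G_{yx}}$. Spectral averaging gives $\int\chi1_Z(H_\lambda)\chi\,d\lambda\le|Z|=0$. Thus $1_Z(H_\lambda)=0$ for almost every $\lambda$.

For spectrally almost every $E$, the equation $H_\lambda u=Eu$ has a nonzero solution with $\langle x\rangle^{-s}u\in\ell^2$ [24]. Let $E\notin Z$, and pair the equation $(H-E)u=-\lambda\chi^2u$ with $G\delta_x$. All sums converge absolutely, because $\langle\cdot\rangle^sG\delta_x\in\ell^2$ and $\sum_R\langle R\rangle^s|J_R|<\infty$.

The result is $u=-\lambda\Psi\chi u$. Hence $\langle x\rangle^\gamma u\in\ell^2$ for all $\gamma<a-1$. So spectrally almost every energy is an eigenvalue, and every eigenfunction has the stated decay. ∎

## Appendix B: Removing the absolutely continuous spectrum

*Proof of Proposition 1.* Alternate barriers of width $d$, on which $V=K$, with blocks of length $\ell$. On the $i$th block put $V=U+\lambda_i$, where the $\lambda_i$ are independent and uniform in $[0,\delta]$. Choose $\ell+d$ divisible by the period of $U$, and translate the pattern uniformly at random.

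Fix a block $\Lambda$ with shift $\lambda$, and a site $x\in\Lambda$. The self-energy
$$
\Sigma=T_{\Lambda\Lambda^c}(H_{\Lambda^c}-E-i0)^{-1}T_{\Lambda^c\Lambda}
$$
does not depend on $\lambda$.

Put $\kappa_d^2=2\sum_{R\ge d}R|J_R|^2$, which is almost surely finite for $a>1$. Split $T_{\Lambda^c\Lambda}$ into hops that land on the two adjacent barriers and hops that land beyond them. We get
$$
\Big(\frac1\pi\int_I\operatorname{tr}\operatorname{Im}\Sigma\,dE\Big)^{1/2}\le\|1_I(H_{\Lambda^c})T_{\Lambda^c\Lambda}\|_2\le\frac{\|T\|\kappa_1}{\operatorname{dist}(K,I)}+\kappa_d=:\kappa .
$$

By the Schur complement formula,
$$
\pi\rho_x(E)=\big\|(\operatorname{Im}\Sigma)^{1/2}\,(E+\Sigma-T_\Lambda-U-\lambda)^{-1}\delta_x\big\|^2 .
$$
Apply (2) in the variable $\lambda$ to the dissipative matrix $E+\Sigma-T_\Lambda-U$. The probability over $\lambda$ that $\pi\rho_x>\tau^2$ is at most $C(\operatorname{tr}\operatorname{Im}\Sigma)^{1/2}/(\delta\tau)$. Therefore
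$$
\mathbb E_\lambda\int_I\min(\rho_x,1)\,dE\le|I|\tau^2+\frac{C|I|^{1/2}\kappa}{\delta\tau},
$$
uniformly in $\ell$. The left side is also at most $|I|$, so dominated convergence applies to the average over $J$.

Choose $\delta$ and $\tau$ small, then $d$ and $K$ large, and finally $\ell$ large. The barriers then contribute negligibly to the law, to its second moment and to $\mathcal F_I$. ∎

## Appendix C: A sparse array of wells conducts for $a<3/2$

*Proof of Proposition 2.* Subtracting $E_0$ from the potential and the energy, we assume $E_0=0$. Fix
$$
0<\varepsilon<\tfrac1{10}\min(a-1,\tfrac32-a),\qquad\text{an integer } m\ge1/\varepsilon,\qquad\text{and a small }\delta>0 .
$$
Let $N\to\infty$ along multiples of the period $q$ of $U$. Put
$$
v(x)=\sin^{2m}(\pi x/N),\qquad \mathcal B=\{x:\operatorname{dist}(x,N\mathbb Z)>\delta N\},\qquad V=v\,1_{\mathcal B^c}+(U+\lambda)1_{\mathcal B},
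$$
where $\lambda$ is uniform in $[0,\delta]$.

Below, "for most" refers to the finite measure $\mathbb E\int_{\mathcal A}dE$. It allows an exceptional set whose measure tends to zero with $N$. We shall show that for most $(J,\lambda,E)$,
$$
\operatorname{dist}(E,\operatorname{spec}H)\le2N^{-a+5\varepsilon}=o(1/N). \tag{C1}
$$

This implies the proposition, as follows. Add independent variables, uniform in $[0,N^{-2}]$, to the $N$ values of $V$ in a period. The distance in (C1) remains $o(1/N)$. The spectrum of an $N$-periodic operator is a union of at most $N$ intervals, so $\mathbb E|\mathcal A\setminus\operatorname{spec}H|\to0$.

By Appendix D, $S_x(E)=\infty$ for all $x$ and almost every $E\in\operatorname{spec}H$. After a uniformly random translation we therefore have $\mathcal G_0\to0$. Letting $\delta\to0$ slowly gives laws that approximate $U$.

We prove (C1) in four steps. We work in the Bloch space $\{\psi:\psi(x+N)=e^{i\theta}\psi(x)\}$, with squared norm $N^{-1}\sum_{x=1}^N|\psi(x)|^2$. The plane waves $e_{k_j}(x)=e^{ik_jx}$, where $k_j=(2\pi j+\theta)/N$, form an orthonormal basis. In this basis $T$ is diagonal with entries $t(k_j)$. The function $v$ acts as $(-\Delta/4)^m$, where $\Delta$ is the discrete Laplacian in $j$.

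**Step 1: many arcs of momenta lie near the energy $E$.** Put
$$
n=\lfloor N^\varepsilon\rfloor,\qquad\sigma=2\pi n/N,\qquad K=(\log N)^{1/4}.
$$
Divide the momentum circle into arcs $[\alpha\sigma,(\alpha+1)\sigma]$, ignoring a final shorter arc. Give each arc a linear coordinate in $[0,1]$.

Fix smooth functions $\beta_1,\beta_2$ with values in $[0,1]$. The function $\beta_1$ is supported in $(0,1)$ and equals $1$ on $[0.1,0.9]$. The function $\beta_2$ is supported in $(0.4,0.6)$ and equals $1$ on $[0.45,0.55]$.

The Cameron–Martin space of $t$ is the real Sobolev space $H^a$. On each arc consider the three functions
$$
\sigma^h\beta_1,\qquad\sigma^h\beta_2,\qquad n^{-a}\sigma^h\beta_2\cos Nk .
$$
Different arcs have disjoint supports. Interpolation between $L^2$ and $H^2$, with $2h+1=2a$, bounds the $H^a$ norm of any linear combination by $C$ times the $\ell^2$ norm of its coefficients.

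Hence, for a small constant $c_0$, the Gaussian series built on these functions has covariance dominated by that of $t$. On an enlarged probability space we can therefore write, on arc $\alpha$,
$$
t=t_1+c_0\sigma^h\big[\xi_{\alpha1}\beta_1+(\xi_{\alpha2}+n^{-a}\xi_{\alpha3}\cos Nk)\beta_2\big]. \tag{C2}
$$
The $\xi_{\alpha i}$ are standard real Gaussians, independent of each other and of $t_1$.

Call an arc *regular* if $t$ oscillates by at most $K\sigma^h$ on it and all three $|\xi_{\alpha i}|\le K$. The expected oscillation is $O(\sigma^h)$, so the expected total length of irregular arcs tends to zero.

By Lebesgue differentiation, $\sigma^{-h}|\{k:|t(k)-E|\le\sigma^h\}|$ has a positive limit for almost every $E\in\mathcal A$. The contribution of irregular arcs to this quantity, integrated over $E$, is twice their total length. So for most $(J,E)$, at least $\sigma^{h-1}/K$ regular arcs meet $\{|t-E|\le\sigma^h\}$. On each of them
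$$
|t_1-E|\le C_1K\sigma^h . \tag{C3}
$$

**Step 2: one of these arcs carries a level exactly at $E$.** Condition on $t_1$ and $E$, and take an arc on which (C3) holds. Let
$$
\Lambda=\{j:0.2n\le j-\alpha n\le0.8n\},\qquad \mathcal H_\theta=1_\Lambda\big[(-\Delta/4)^m+t(k_j)\big]1_\Lambda,\qquad 0\le\theta\le\pi .
$$
Require $\xi_{\alpha1}\in[C_2K,C_2K+1]$, with $C_2$ large. Without the $\beta_2$ term in (C2), we then have $\sigma^h\le t-E\le CK\sigma^h$ on $[0.1,0.9]$.

Let $\mathcal E_\theta(\tau)$ be the lowest eigenvalue of $\mathcal H_\theta$ when the coefficient of $\beta_2$ inside the bracket of (C2) is replaced by the constant $\tau$. It is continuous and nondecreasing in $\tau$, and $\mathcal E_\theta(0)>E$.

A smooth trial vector supported where $\beta_2=1$ has kinetic energy $O(n^{-2m})=o(\sigma^h)$. Thus $\mathcal E_\theta(-C_3K)<E$ for $C_3$ large. Choose $\tau_0,\tau_\pi\in[-C_3K,0]$ with $\mathcal E_0(\tau_0)=\mathcal E_\pi(\tau_\pi)=E$.

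Since $\cos Nk_j=\cos\theta$, the actual lowest eigenvalue is $\mathcal E_\theta(\xi_{\alpha2}+n^{-a}\xi_{\alpha3}\cos\theta)$. Suppose that $\xi_{\alpha2}$ lies between
$$
\tau_0-n^{-a}\xi_{\alpha3}\qquad\text{and}\qquad\tau_\pi+n^{-a}\xi_{\alpha3}.
$$
Then $E$ lies between the values of this eigenvalue at $\theta=0$ and $\theta=\pi$. By continuity, the eigenvalue equals $E$ for some $\theta$.

For $\xi_{\alpha3}$ in one of the intervals $\pm[1,2]$, the allowed range of $\xi_{\alpha2}$ has length at least $2n^{-a}$. The arc therefore succeeds with conditional probability at least $n^{-a}e^{-CK^2}$.

Different arcs succeed independently, and
$$
\frac{\sigma^{h-1}}{K}\,n^{-a}e^{-CK^2}=N^{\frac32-a-\frac32\varepsilon-o(1)}\to\infty .
$$
So for most $(J,E)$ some arc succeeds. This is where $a<3/2$ is essential.

Fix such an arc, the corresponding $\theta$, and a unit vector $y$ with $\mathcal H_\theta y=Ey$. On $\Lambda$ we have $|t-E|\le CK\sigma^h$. Outside the support of $\beta_2$ we also have $t-E\ge\sigma^h$.

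**Step 3: the truncation to $\Lambda$ is harmless.** We use a Combes–Thomas estimate [25]. Put $Y=(\sigma^h+E-t)_+$ on $\Lambda$. It vanishes outside the support of $\beta_2$, and $(\mathcal H_\theta-E+Y)y=Yy$.

For complex $z$ one has $\operatorname{Re}z^{2m}\ge-C|\operatorname{Im}z|^{2m}$. Applied to the symbol of $(-\Delta/4)^m$, this gives
$$
\operatorname{Re}\,e^{\pm\kappa j}(-\Delta/4)^me^{\mp\kappa j}\ge-C\kappa^{2m}\ge-\sigma^h/2\qquad\text{for }\kappa=c\sigma^{h/2m}.
$$
So the conjugate of $\mathcal H_\theta-E+Y$ has real part at least $\sigma^h/2$.

It follows that $|y_j|\le CKe^{-\kappa n/10}$ within distance $m$ of the ends of $\Lambda$. Here $\kappa n\ge cN^{\varepsilon/2}$. The unit vector $\psi=\sum_jy_je_{k_j}$ therefore satisfies
$$
\|(T+v-E)\psi\|\le N^{-10}.
$$

**Step 4: inserting the background.** Write $\|\cdot\|_*$ for the sum of the absolute values of the plane-wave coefficients. Put $\zeta=(T-E)\psi$. Then
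$$
\|\zeta\|_*\le CK\sqrt n\,\sigma^h\le N^{-h+2\varepsilon},\qquad v\psi=-\zeta+O(N^{-10}).
$$

The plane waves with momenta $k_j+2\pi l/q$, for $j\in\Lambda$ and $0\le l<q$, span an invariant subspace of $T+U$. It splits into blocks of size $q$ and has dimension at most $qn$. The choices made so far do not depend on $\lambda$.

So, except for a set of $\lambda$ of measure $2qnN^{-2\varepsilon}=o(1)$, the operator $T+U+\lambda-E$ has an inverse of norm at most $N^{2\varepsilon}$ on this subspace. Put
$$
\varphi=(T+U+\lambda-E)^{-1}\zeta,\qquad\|\varphi\|_*\le CN^{-h+4\varepsilon}.
$$

Define $\tilde\psi=1_{\mathcal B^c}\psi-1_{\mathcal B}\varphi$. Since $v$ is bounded below on $\mathcal B$, we have $1_{\mathcal B}\psi=-(1_{\mathcal B}/v)\zeta+O(N^{-10})$. In particular $\|\tilde\psi\|\to1$. Direct substitution gives
$$
\begin{aligned}
(H-E)1_{\mathcal B^c}\psi&=1_{\mathcal B}\zeta+(T-E)(1_{\mathcal B}/v)\zeta+O(N^{-10}),\\
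(H-E)1_{\mathcal B}\varphi&=1_{\mathcal B}\zeta+[T,1_{\mathcal B}]\varphi .
\end{aligned}
$$
The terms $1_{\mathcal B}\zeta$ cancel in $(H-E)\tilde\psi$.

Both $\phi=1_{\mathcal B}$ and $\phi=1_{\mathcal B}/v$ have variation per period bounded uniformly in $N$. Their Fourier coefficients are therefore $O(1/|p|)$. Since $t$ is Hölder continuous of some order $h'>1/2$,
$$
\|[T,\phi]e_k\|^2\le C\sum_{1\le|p|\le N/2}p^{-2}(|p|/N)^{2h'}\le C/N .
$$
Also $|t(k_j)-E|\le CK\sigma^h\le N^{-1/2}$ for $j\in\Lambda$. Therefore
$$
\|(H-E)\tilde\psi\|\le CN^{-1/2}\big(\|\zeta\|_*+\|\varphi\|_*\big)+CN^{-10}\le N^{-a+5\varepsilon}
$$
for large $N$. The constants here depend on $J$ but not on $N$. This proves (C1). ∎

## Appendix D: Bloch waves reach every site

**Lemma 4.** *Let the hopping be (1) with $1<a<3/2$, and fix $N$ and $E$. For almost every $J$ and Lebesgue-almost every $N$-periodic $V$, if $E\in\operatorname{spec}H$ then $S_x(E)=\infty$ for all $x$.*

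*Proof.* Let $T_\theta$ be the $N\times N$ Bloch matrix of $T$ in the position basis. It is Hölder continuous in $\theta$ of every order below $h$. Put $y=V-E\in\mathbb R^N$.

If $E\in\operatorname{spec}H$, then $T_\theta+y$ is singular for some $\theta$. Suppose it has a unit null vector $u$ with $u(x)\ne0$. Then
$$
|u(x)|\le\big(C|\theta'-\theta|^{1/2}+\eta\big)\,\|(T_{\theta'}+y-i\eta)^{-1}\delta_x\| .
$$
Integrating the squared resolvent norm over $\theta'$ and letting $\eta\to0$ gives $S_x(E)=\infty$.

It remains to exclude, for almost every $(J,y)$, a singular $\theta$ at which all null vectors vanish at $x$.

At such a $\theta$, choose a set $\Lambda$ whose size is the rank and whose principal submatrix is invertible. This is possible for a Hermitian matrix. For any $x'\notin\Lambda$ there is a null vector supported in $\Lambda\cup\{x'\}$ and equal to $1$ at $x'$. Hence $x\in\Lambda$. Fixing one such $x'$, we obtain two equations:
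$$
y_{x'}=\Phi(\theta,y_\Lambda),\qquad p(\theta,y_\Lambda)=0 .
$$

The first says that the Schur complement at $x'$ vanishes. The function $\Phi$ is Hölder continuous in $\theta$, of every order below $h$, wherever the principal minor on $\Lambda$ is bounded away from zero.

The second says, by Cramer's rule, that the null vector vanishes at $x$. Here $p$ is the minor with rows $\Lambda$ and columns $(\Lambda\setminus\{x\})\cup\{x'\}$.

The polynomial $p$ is affine in each $y_z$ with $z\in\Lambda\setminus\{x\}$. Its top coefficient is $\pm T_\theta(x,x')$, a centered Gaussian whose variance is positive and independent of $\theta$. Take $y_\Lambda$ uniform in a bounded box and integrate one variable at a time. This gives $\sup_\theta\mathbb E|p|^{-\tau}<\infty$ for every $\tau\in(0,1)$.

Choose $h'<h$ and $\tau<1$ with $(1+\tau)h'>1$, which is possible since $h>1/2$. Divide $[0,2\pi]$ into $M$ equal intervals. For large $M$, an interval containing a zero of $p$ has $|p|\le M^{-h'}$ at its left endpoint. The expected number of such endpoints is $O(M^{1-\tau h'})$.

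On the set where the principal minor has modulus at least $1/l$, the function $\Phi$ maps each interval into a set of diameter $O(M^{-h'})$. Since $M^{1-(1+\tau)h'}\to0$, Fatou's lemma shows that $\Phi$ almost surely maps the zeros of $p$ in this set to a null set.

That null set does not depend on $y_{x'}$. So the two equations have no common solution $\theta$ for almost every $y_{x'}$. A countable union over $l$, $\Lambda$, $x$, $x'$ and the boxes completes the proof. ∎
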